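# Irredundant Case-Bases and the Golden Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Griffiths and Bridge analyse two case-based learners for monomials with $k$ literals on $N$ bits: $CB1(\sigma_H)$, which compares descriptions on all bits, and $CB2$, which compares them on the relevant bits only. We ask how many negative exemplars such a learner can hold if the removal of any one of them must change its hypothesis. For $CB2$ we find the maximum exactly, for every $k$. It is asymptotic to the Fibonacci number $F_k$, and it equals the VC dimension of the space $H_t$ of hypotheses available for a target $t$.

With $\varphi$ the golden ratio, we also show that the hypothesis space of $CB1(\sigma_H)$ has VC dimension $\Theta(2^{N-k}\varphi^k)$, uniformly in $N$ and $k$, and that $\log|H_t|=\Theta(\varphi^k\log k)$. Finally, we determine, for small error and up to a constant factor, how many examples are needed before every consistent subset of the training sample is an accurate case-base. The number is exponentially larger than the number needed when all cases are kept.

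## Contents

1. Introduction
2. Definitions
3. Irredundant Case-Based Representations
4. The Hypothesis Space under the Unweighted Similarity Measure
5. The Hypothesis Space under the Weighted Similarity Measure
6. Conclusions

## 1 Introduction

This paper concerns the number of stored cases that can matter at once. The setting is the model of Griffiths and Bridge [GB95], in which a nearest-neighbour classifier is built from correctly labelled exemplars of a monomial. They show that each hypothesis of $CB2$ has a unique maximal case-base. We look at the *minimal* case-bases, from which nothing can be removed, and ask how large they can be.

The answer supplies quantities that [GB95] leaves undetermined. There, the VC dimension of the hypothesis space of $CB1(\sigma_H)$ is shown to be $\Omega(N)$, and the hypotheses of $CB2$ are enumerated for $k\le5$. The sequel [GB97] turns to an algorithm that learns its weights. More recent work on Boolean nearest-neighbour representations [HLT22] [DPR24] [Ant26] studies the *smallest* representation of a given function, and [Ant26] also bounds the VC dimension for a prescribed number of real prototypes. Here there is no limit on the number of exemplars, and the only constraint is that they agree with the target.

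Section 2 fixes notation. Section 3 translates the question into one about families of sets and constructs large examples. Section 4 determines the order of the VC dimension for $CB1(\sigma_H)$ (Theorem 4.2). Section 5 treats $CB2$: it gives the exact answer to our question (Theorem 5.2), counts the hypotheses (Theorem 5.6) and draws the consequence for learners that discard cases (Theorem 5.7). Section 6 concludes.

## 2 Definitions

We use the notation of [GB95]. The example space is $D_N=\{0,1\}^N$, and $M_{N,k}$ is the set of conjunctions of $k$ literals on distinct variables, $1\le k\le N$. A case-base $CB$ is a set of labelled descriptions, and $CB\subseteq t$ means that its labels agree with $t$.

Given a similarity measure $\sigma$, the function $h_{\langle CB,\sigma\rangle}$ has value 1 at $x$ iff some positive exemplar is strictly more similar to $x$ than every negative exemplar is. The measure $\sigma_H$ is the proportion of bits on which two descriptions agree. The measure $\sigma_{\overline w_t}$ is the same proportion taken over the $k$ bits relevant to $t$. The learners $CB1(\sigma_H)$ and $CB2$ store the whole training sample and use these two measures respectively.

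**Definition 2.1 Hypothesis spaces** [GB95].
$$H^{CB1(\sigma_H)}_{M_{N,k}}=\{h_{\langle CB,\sigma_H\rangle}\mid CB\subseteq t\text{ for some }t\in M_{N,k}\},\qquad H_t=\{h_{\langle CB,\sigma_{\overline w_t}\rangle}\mid CB\subseteq t\}.$$

We write $[k]=\{1,\dots,k\}$, $d$ for Hamming distance, $d_{VC}$ for VC dimension, and $\varphi=(1+\sqrt5)/2$. The Fibonacci numbers, with $F_1=F_2=1$, satisfy
$$F_k=\sum_{r=1}^{k}\binom{k-r}{r-1}\sim\frac{\varphi^k}{\sqrt5}.\tag{1}$$
The error of a hypothesis under a distribution $\mu$ is the probability that it disagrees with $t$. Training examples are drawn independently from $\mu$.

Three published results will be used.

**Lemma 2.1 Sauer's lemma** [Sau72]. *A class of VC dimension at most $c$ has at most $\sum_{j\le c}\binom vj$ behaviours on $v$ points. This sum is at most $(v+1)^c$, and it is at most $(ev/c)^c$ if $v\ge c>0$.*

**Lemma 2.2 Skew set-pair inequality** [Fra82] [Kal84], extending [Bol65]. *Let $A_1,\dots,A_m$ be $a$-sets and $B_1,\dots,B_m$ be $b$-sets, with $A_i\cap B_i=\emptyset$ for all $i$ and $A_i\cap B_j\ne\emptyset$ for all $j<i$. Then $m\le\binom{a+b}a$.*

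**Lemma 2.3 Local LYM inequality in the exterior algebra** [SW21, Thm 2.9]. *Let $W$ be a subspace of $\bigwedge^s\mathbb R^\ell$, where $1\le s\le\ell$. Let $W'\subseteq\bigwedge^{s-1}\mathbb R^\ell$ be spanned by the contractions of elements of $W$ with linear functionals on $\mathbb R^\ell$. Then $\dim W'\ge\frac{s}{\ell-s+1}\dim W$.*

## 3 Irredundant Case-Based Representations

Fix $t\in M_{N,k}$ and number its literals $1,\dots,k$. Under $\sigma_{\overline w_t}$, all that matters about a description is the set $X\subseteq[k]$ of literals that it violates, so we identify it with this set. The positive instances correspond to $\emptyset$.

A negative exemplar $S\neq\emptyset$ is at least as close to $X$ as the positive instances are iff $|X\triangle S|\le|X|$, that is, iff $|X\cap S|\ge|S|/2$.

**Definition 3.1 Order and capture.** *The order of a non-empty set $S\subseteq[k]$ is $r(S)=\lceil|S|/2\rceil$. The set $S$ captures $X$ if $|X\cap S|\ge r(S)$.*

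A case-base without a positive exemplar represents the all-0 function. Any other case-base classifies $X$ negatively exactly when one of its negative exemplars captures $X$. The non-zero members of $H_t$ are therefore the possible Voronoi cells of a fixed point in the $k$-dimensional Hamming cube, with ties excluded from the cell.

**Example 3.1 Testing representability.** Consider the function
$$u_1u_2u_3+u_1u_2u_4+u_1u_2u_5+u_1u_3u_4+u_1u_3u_5+u_2u_3u_4u_5$$
and the target $u_1u_2u_3u_4u_5$. The set $\{1,4\}$ is classified negatively, while $\{1\}$ and $\{4\}$ are classified positively. An exemplar capturing $\{1,4\}$ must therefore have order 2, and so contains $1$, $4$ and some $j\in\{2,3,5\}$. It then captures $\{4,j\}$, which is classified positively. The function is thus not in $H_t$. It is listed in [GB95, Table 3], and its 30 permutations should be removed from the count of 820 given there for $k=5$. □

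**Definition 3.2 Irredundant family.** *A family $\mathcal S$ of negative exemplars is irredundant if every $S\in\mathcal S$ has a witness, meaning a description captured by $S$ and by no other member of $\mathcal S$.*

In the presence of a positive exemplar, this says that deleting any negative exemplar changes the hypothesis.

**Proposition 3.2** *The largest size of an irredundant family is $d_{VC}(H_t)$.*

**Proof:** Storing a positive exemplar and an arbitrary subfamily of an irredundant family gives every labelling of its witnesses.

Conversely, suppose that $v\ge2$ descriptions are shattered. For each of them there is a hypothesis which is 0 there and 1 on the others. That hypothesis has a positive exemplar, so one of its negative exemplars captures the chosen description and none of the others. These $v$ exemplars are irredundant. Finally, a single negative exemplar is always irredundant, which covers $v\le 1$. □

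Large irredundant families can be made from *Schreier sets*, the sets with $|X|\le\min X$. Their connection with the Fibonacci numbers is well known [Bir12]. Put
$$R_k=\binom{k-q+1}{q}+\sum_{r=1}^{q-1}\binom{k-r}{r-1},\qquad q=\lceil k/3\rceil.\tag{2}$$

**Proposition 3.3 The Schreier case-base.** *There is an irredundant family of size $R_k$. Moreover $R_k=F_k+O(2^{2k/3})$, so $R_k\sim F_k$.*

**Proof:** Let $\mathcal X$ consist of the non-empty $X\subseteq[k]$ for which either $|X|=\min X<q$ or $|X|=q\le\min X$. There are $R_k$ of them. For $X\in\mathcal X$ put
$$S(X)=X\cup\{1,\dots,|X|-1\}.$$
This set has size $2|X|-1$ and order $|X|$, and it captures $X$.

Suppose that it also captures some $X'\in\mathcal X$ with $X'\ne X$. Then $\min X'\ge|X'|\ge|X|$, so $X'\cap S(X)=X'\cap X$. Hence $X\subsetneq X'$, and $|X|<|X'|\le q$. It follows that $\min X=|X|<|X'|\le\min X'$, contradicting $X\subseteq X'$. Thus $X$ is a witness for $S(X)$.

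By (1), $R_k-F_k=\binom{k-q+1}q-\sum_{r=q}^k\binom{k-r}{r-1}$. Both terms lie between $0$ and $2^{k-q+1}$, and $2^{2/3}<\varphi$. □

## 4 The Hypothesis Space under the Unweighted Similarity Measure

Under $\sigma_H$ the irrelevant bits take part in every comparison, and the positive exemplars are no longer interchangeable. Put $n=N-k$ and write a description as $(X,y)$, where $y\in\{0,1\}^n$ lists its irrelevant bits.

Suppose the positive exemplars are the descriptions $(\emptyset,y)$ with $y$ in a non-empty set $P\subseteq\{0,1\}^n$. The nearest of them lies at distance $|X|+d(y,P)$ from $(X,y)$. We say that a negative exemplar $(S,z)$ *captures* $(X,y)$ *relative to* $P$ if it is at least as close, that is, if
$$2|X\cap S|\ge|S|+d(y,z)-d(y,P).\tag{3}$$
Witnesses and irredundancy relative to $P$ are defined as before.

The next proof combines a shortest-path argument like that of [GB95, Prop 3.5] with the biased product measure behind Tuza's set-pair inequality [Tuz87]. The bias is chosen so that a single lower bound holds for exemplars of every size.

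**Proposition 4.1** *A family of negative exemplars that is irredundant relative to $P$ has at most $2^n\varphi^{k+1}$ members.*

**Proof:** Let the exemplars be $s_i=(S_i,z_i)$, with witnesses $x_i=(X_i,y_i)$, and put $d_i=d(y_i,z_i)$. Condition (3) is monotone in $X$. We may therefore shrink $X_i$ until it is minimal subject to $s_i$ capturing $x_i$, and $x_i$ remains a witness. Then $X_i\subseteq S_i$, and
$$2|X_i|\le|S_i|+d_i+1.\tag{4}$$
Indeed, this is trivial if $X_i$ is empty, and otherwise it follows because (3) fails when an element is removed from $X_i$.

Let $I_i$ be the set of points on shortest paths from $x_i$ to $s_i$. These sets are pairwise disjoint. For suppose that $w\in I_i\cap I_j$ with $i\neq j$, and by symmetry that $d(w,s_j)\le d(w,s_i)$. Then
$$d(x_i,s_j)\le d(x_i,w)+d(w,s_i)=d(x_i,s_i),$$
so $s_j$ captures $x_i$, a contradiction.

Now choose a description at random, with independent bits. Each literal is violated with probability $\varphi^{-2}$ and satisfied with probability $1-\varphi^{-2}=\varphi^{-1}$, and the irrelevant bits are uniform. The point $(X,y)$ lies in $I_i$ iff $X_i\subseteq X\subseteq S_i$ and $y$ takes the common value of $y_i$ and $z_i$ on the $n-d_i$ bits where they agree. By (4), the probability of this is
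$$\varphi^{-2|X_i|}\,\varphi^{-(k-|S_i|)}\,2^{-(n-d_i)}\ \ge\ 2^{-n}\varphi^{-k-1}(2/\varphi)^{d_i}\ \ge\ 2^{-n}\varphi^{-k-1}.$$
These probabilities sum to at most 1. □

**Theorem 4.2 VC dimension of $H^{CB1(\sigma_H)}_{M_{N,k}}$.** *For all $1\le k\le N$,*
$$2^{N-k-1}R_k\ \le\ d_{VC}\big(H^{CB1(\sigma_H)}_{M_{N,k}}\big)\ \le\ 5\cdot2^{N-k}\varphi^{k+1}.$$
*In particular the VC dimension is $\Theta(2^{N-k}\varphi^k)$, with absolute constants.*

**Proof: a) Lower bound.** Fix $t$ and store all its positive instances, so that $d(y,P)=0$. Consider the negative exemplars $(S(X),z)$, where $X\in\mathcal X$ as in Proposition 3.3 and $z$ has even weight. There are at least $2^{n-1}R_k$ of them.

Let $X'\in\mathcal X$ and let $z'$ have even weight. By (3), $(S(X),z)$ captures $(X',z')$ iff
$$2|X'\cap S(X)|\ge2|X|-1+d(z,z').$$
By the proof of Proposition 3.3 this holds iff $X'=X$ and $d(z,z')\le1$, and the latter condition means $z=z'$. The points $(X,z)$ are therefore witnesses, and they are shattered.

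**b) Upper bound.** Put $c=2^n\varphi^{k+1}$. For each $t$ and $P$, consider the class of hypotheses obtained by varying the negative exemplars. If $P$ is empty, this class contains one function. Otherwise a shattered set yields an irredundant family of the same size, as in Proposition 3.2. By Proposition 4.1, every class has VC dimension at most $c$.

There are at most $3^N2^{2^n}$ classes. Since $N\le k2^n$, and $1+k\log_23\le\varphi^{k+1}$ for all $k\ge1$, this number is at most $2^c$. If their union shatters $\lambda c$ points, with $\lambda\ge1$, then Lemma 2.1 gives $2^{\lambda c}\le2^c(e\lambda)^c$. Thus $2^\lambda\le2e\lambda$, which forces $\lambda<5$. □

For fixed $N$ the VC dimension therefore falls like $(\varphi/2)^k$. This agrees in direction with the experiments of [GB95, §4.2], in which shorter monomials were learnt more slowly.

## 5 The Hypothesis Space under the Weighted Similarity Measure

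We return to $CB2$ and to Definition 3.1. Throughout, $t\in M_{N,k}$. There are three results.

- In §5.1 we show that the Schreier case-base is as large as possible.
- In §5.2 we determine $\log|H_t|$ up to a constant factor.
- In §5.3 we show that this count governs the number of examples needed when cases may be discarded.

### 5.1 The Largest Irredundant Case-Base

Suppose first that all exemplars have size $2r-1$. Irredundancy then says that each has an $r$-subset of its own, a condition familiar from cover-free families [Für96]. Lemma 2.2, applied to these subsets and the complements of the exemplars, gives the bound $\binom{k-r+1}r$. Adding such bounds over $r$ gives $F_{k+2}-1$, which is too large by a factor tending to $\varphi^2$.

For the exact answer we must measure how exemplars of high order obstruct those of low order. We use Lovász's exterior algebra method [Lov77]. The idea of passing between set sizes by Lemma 2.3 and a projection is due to Scott and Wilmer [SW21].

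For $\ell\ge1$ and $i\in[k]$, let $v_i=(1,i,\dots,i^{\ell-1})\in\mathbb R^\ell$. For $Y\subseteq[k]$, let $v_Y$ be the wedge product of the $v_i$ with $i\in Y$, in increasing order. By the Vandermonde determinant,
$$\text{if }|Y|+|B|=\ell,\text{ then }\quad v_Y\wedge v_B\ne0\iff Y\cap B=\emptyset.\tag{5}$$

**Definition 5.1 Rank and shadow.** *For a family $\mathcal Y$ of $s$-subsets of $[k]$, the rank $\mathrm{rk}_\ell(\mathcal Y)$ is the dimension of the span of $\{v_Y\mid Y\in\mathcal Y\}$ in $\bigwedge^s\mathbb R^\ell$. The shadow $\partial\mathcal Y$ is the family of $(s-1)$-subsets of members of $\mathcal Y$.*

**Proposition 5.1** *For $1\le s\le\ell$ and any family $\mathcal Y$ of $s$-sets,*
$$\mathrm{rk}_{\ell+1}(\partial\mathcal Y)\ge\frac s{\ell-s+1}\,\mathrm{rk}_\ell(\mathcal Y).$$

**Proof:** Deleting the last coordinate sends the vectors $v_i\in\mathbb R^{\ell+1}$ to the vectors $v_i\in\mathbb R^\ell$, and induces a linear map on wedge products. Hence $\mathrm{rk}_{\ell+1}(\partial\mathcal Y)\ge\mathrm{rk}_\ell(\partial\mathcal Y)$. A contraction of $v_Y$ is a linear combination of the $v_{Y\setminus\{i\}}$ with $i\in Y$, so Lemma 2.3 completes the proof. □

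**Theorem 5.2 Largest irredundant family.** *For every $k\ge1$, the largest irredundant family of negative exemplars has exactly $R_k$ members. Consequently*
$$d_{VC}(H_t)=R_k\sim\varphi^k/\sqrt5.$$

**Proof:** By Propositions 3.2 and 3.3, only the upper bound remains. Let $\mathcal S$ be irredundant. Since capture is monotone, each $S\in\mathcal S$ has a witness $X_S\subseteq S$ with $|X_S|=r(S)$.

Let $L=\lceil k/2\rceil$. For $1\le r\le L$, let $m_r$ be the number of exemplars of order $r$, and let $\mathcal Y_r$ be the family of all $r$-sets contained in some $X_S$. Set $\mathcal Y_{L+1}=\emptyset$ and
$$\rho_r=\mathrm{rk}_{k-r+1}(\mathcal Y_r),\qquad\text{so that}\qquad0\le\rho_r\le\binom{k-r+1}r.\tag{6}$$

**a) One order.** Fix $r$ and work in dimension $\ell=k-r+1$. For each $S\in\mathcal S$ of order $r$, choose $S'$ with $X_S\subseteq S'\subseteq S$ and $|S'|=2r-1$. The complement $B=[k]\setminus S'$ has $\ell-r$ elements. Thus $\psi_S(\omega)=\omega\wedge v_B$ is a linear functional on $\bigwedge^r\mathbb R^\ell$, and by (5), $\psi_S(v_Y)\ne0$ iff $Y\subseteq S'$.

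If an $r$-set $Y$ lies in both $S'$ and a witness $X_T$, then $S$ captures $X_T$, and so $T=S$. Therefore $\psi_S$ vanishes on $v_Y$ for every $Y\in\partial\mathcal Y_{r+1}$, and on $v_{X_T}$ for every other $T$ of order $r$. It does not vanish on $v_{X_S}$.

The $m_r$ vectors $v_{X_S}$ are thus independent modulo the span of the $v_Y$ with $Y\in\partial\mathcal Y_{r+1}$. All the sets involved belong to $\mathcal Y_r$, so
$$\rho_r\ge m_r+\mathrm{rk}_{k-r+1}(\partial\mathcal Y_{r+1}).$$
In particular $m_L\le\rho_L$. For $r<L$ we have $r+1\le k-r$, and Proposition 5.1 gives
$$m_r\le\rho_r-\frac{r+1}{k-2r}\,\rho_{r+1}.$$

**b) All orders.** Adding these inequalities,
$$|\mathcal S|\le\rho_1+\sum_{r=2}^L\Big(1-\frac r{k-2r+2}\Big)\rho_r.$$
The coefficient of $\rho_r$ is non-negative exactly when $3r\le k+2$, that is, when $r\le q=\lceil k/3\rceil$. Discard the other terms and apply (6). Since $\frac r{k-2r+2}\binom{k-r+1}r=\binom{k-r+1}{r-1}$, we obtain
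$$\begin{aligned}|\mathcal S|&\le\sum_{r=1}^q\binom{k-r+1}r-\sum_{r=2}^q\binom{k-r+1}{r-1}\\&=\binom{k-q+1}q+\sum_{r=1}^{q-1}\left[\binom{k-r+1}r-\binom{k-r}r\right]=R_k.\qquad\square\end{aligned}$$

Theorem 5.2 is an analogue of Sperner's theorem. The longest irredundant disjunction of *conjunctions* of $k$ unnegated variables has $\binom k{\lfloor k/2\rfloor}$ terms, and the longest irredundant disjunction of *majorities* has $R_k$. The former number is the bound on $d_{VC}(H_t)$ that follows from the unateness proved in [GB95, Prop 5.12]. Table 1 compares the two.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $R_k$ | 1 | 2 | 3 | 4 | 7 | 11 | 16 | 27 | 43 | 65 | 108 | 173 |
| $\binom k{\lfloor k/2\rfloor}$ | 1 | 2 | 3 | 6 | 10 | 20 | 35 | 70 | 126 | 252 | 462 | 924 |

Table 1: The VC dimension of $H_t$ and the Sperner bound

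### 5.2 Counting the Hypotheses of $CB2$

Theorem 5.2 and Sauer's lemma place $\log|H_t|$ between constant multiples of $\varphi^k$ and $k\varphi^k$. Neither is the right order.

For the lower bound we modify the Schreier case-base so that each exemplar carries a free choice. Let $\mathcal Z$ be the family of sets $Z\subseteq[k]$ with $\min Z=|Z|+3$ and $|Z|\ge k/10$. For $k\ge4$, equation (1) shows that $F_{k-3}$ sets satisfy the first condition. At most $2^{0.47k}=o(\varphi^k)$ subsets of $[k]$ fail the second. Hence
$$|\mathcal Z|=(1-o(1))F_{k-3}.\tag{7}$$
For $Z\in\mathcal Z$ and $j\in[|Z|+2]$, define an exemplar and a *probe* by
$$S(Z,j)=Z\cup\big([|Z|+2]\setminus\{j\}\big),\qquad X(Z,j)=Z\cup\{j\}.$$

**Proposition 5.3** *$S(Z,j)$ captures $X(Z',i)$ iff $Z=Z'$ and $i\ne j$.*

**Proof:** The exemplar has size $2|Z|+1$ and order $|Z|+1$, so the condition is sufficient.

Conversely, capture requires $|Z'|\ge|Z|$. Then $\min Z'\ge|Z|+3$, and so $Z'\cap S(Z,j)=Z'\cap Z$. To reach $|Z|+1$ common elements we need both $Z\subseteq Z'$ and $i\in S(Z,j)$. The inclusion gives $\min Z'\le\min Z$, that is, $|Z'|\le|Z|$. Hence $Z=Z'$ and $i\ne j$. □

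For the upper bound, let $G_{a,b}$ be the bipartite graph with the $a$-subsets of $[k]$ on one side and the $b$-subsets on the other, two sets being adjacent when they are disjoint. We count its maximal independent sets, which are the maximal cross-intersecting pairs of families.

The method of [BDDLS15] and [FK18] names a generating family of at most $\binom{a+b}a$ sets. Here that would cost of order $k$ bits per set. Nagy and Patkós [NP15] improve the count of maximal intersecting families by bounding the ground set of a set-pair system (see also [IKLLS26]), but this helps when the ground set is very large compared with the set sizes. We need a cost of $O(\log k)$ bits per set when $a$ and $b$ are proportional to $k$. It comes from the following extension of Lemma 2.2.

**Proposition 5.4** *Let $B_1,\dots,B_m$ be $b$-subsets of $[k]$, and let $\mathcal A_1,\dots,\mathcal A_m$ be non-empty families of $a$-subsets of $[k]$. Suppose that each member of $\mathcal A_i$ is disjoint from $B_i$ and meets $B_j$ for all $j<i$. Then*
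$$\prod_{i=1}^m|\mathcal A_i|\le(k+1)^{\binom{a+b+1}a}.$$

**Proof:** Let $C_i$ be a largest set shattered by $\mathcal A_i$. It is disjoint from $B_i$, and Lemma 2.1 gives $|\mathcal A_i|\le(k+1)^{|C_i|}$. For each $c\in C_i$ choose $A_{i,c}\in\mathcal A_i$ with $A_{i,c}\cap C_i=C_i\setminus\{c\}$.

List the pairs $(A_{i,c},B_i\cup\{c\})$ in order of increasing $i$. The two sets in each pair are disjoint. The set $A_{i,c}$ meets $B_j$ for $j<i$, and it contains every $c'\in C_i$ other than $c$. Lemma 2.2 therefore gives $\sum_i|C_i|\le\binom{a+b+1}a$. □

We apply this to the maximum-degree encoding of Kleitman and Winston [KW82].

**Proposition 5.5** *Let $Q=\binom{a+b+2}{a+1}$. The graph $G_{a,b}$ has at most $2^{k+1}\big(2e(k+1)^2\big)^Q$ maximal independent sets.*

**Proof:** Note that $Q=\binom{a+b+1}a+\binom{a+b+1}b\ge2\binom{a+b}a$.

Fix an ordering of the vertices, of which there are at most $2^k$. Given a maximal independent set $I$, start from $G_{a,b}$ and repeat the following step while the current graph has an edge. Take its first vertex of maximum degree and ask whether that vertex is in $I$. If so, delete it and its neighbours. If not, delete it alone.

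At the end, the vertices answered "yes" and the surviving vertices form an independent set containing $I$. By maximality this set is $I$, so the sequence of answers determines $I$.

Number the questions *backwards*, so that the last is question 1. Let $\Delta_p$ be the maximum degree when question $p$ is asked, and let $J$ be the set of numbers of the questions answered "yes".

**a) $p\le Q\Delta_p$.** Consider the graph at question $p$. Choose a minimal set of $b$-side vertices whose neighbourhoods cover the non-isolated $a$-side vertices. Each chosen vertex has a neighbour adjacent to none of the others, so by Lemma 2.2 at most $\binom{a+b}a$ are chosen. Hence at most $\binom{a+b}a\Delta_p$ vertices on the $a$-side are non-isolated. The same holds for the $b$-side. Questions $p,p-1,\dots,1$ concern distinct non-isolated vertices of this graph, which proves the claim.

**b) $\prod_{p\in J}\Delta_p\le(k+1)^Q$.** List chronologically the $b$-side vertices answered "yes", each with its neighbourhood at the time. They satisfy the hypothesis of Proposition 5.4, because the neighbours of the earlier ones have been deleted. The same applies to the $a$-side. Multiply the two bounds.

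**c) Counting.** Put $w(p)=\min\{1,(Q/p)^2\}$. By a), $w(p)\ge\Delta_p^{-2}$. By b), every set $J$ that occurs therefore has $\prod_{p\in J}w(p)\ge(k+1)^{-2Q}$. The sum of these products over all finite sets of positive integers is
$$\prod_{p\ge1}(1+w(p))\le2^Q\exp\Big(Q^2\sum_{p>Q}p^{-2}\Big)\le(2e)^Q.$$
So at most $(2e(k+1)^2)^Q$ sets $J$ occur. The answers are determined by $J$ and the number of questions, and the latter takes at most $2^{k+1}$ values. □

**Theorem 5.6 Number of $CB2$-representable functions.** *As $k\to\infty$,*
$$(1-o(1))\,F_{k-3}\log k\ \le\ \log|H_t|\ \le\ (2+o(1))\,F_{k+5}\log k.$$
*Thus $|H_t|=k^{\Theta(\varphi^k)}$.*

**Proof: a) Lower bound.** Store a positive exemplar and, for each $Z\in\mathcal Z$, one exemplar $S(Z,j)$. By Proposition 5.3, the choices can be read off from the classification of the probes. Hence $|H_t|\ge(k/10)^{|\mathcal Z|}$, and (7) applies.

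**b) Upper bound.** An exemplar of size $2r$ captures the same sets as its $(2r-1)$-subsets do together. We may therefore assume that all negative exemplars have odd size. A non-zero hypothesis is then determined by the families $\mathcal A_r$, $1\le r\le\lceil k/2\rceil$, where $\mathcal A_r$ consists of the $r$-sets contained in no exemplar of size $2r-1$.

Let $\mathcal B_r$ consist of the complements of those exemplars. Then $\mathcal A_r\cup\mathcal B_r$ is independent in $G_{r,k-2r+1}$, and every $r$-set outside $\mathcal A_r$ has a neighbour in $\mathcal B_r$. So any maximal independent set containing $\mathcal A_r\cup\mathcal B_r$ has exactly $\mathcal A_r$ as its first side.

Proposition 5.5 therefore bounds the number of possible $\mathcal A_r$, with $Q=\binom{k-r+3}{r+1}$. By (1), these values of $Q$ sum to at most $F_{k+5}$. Hence
$$|H_t|\le1+2^{k(k+1)}\big(2e(k+1)^2\big)^{F_{k+5}}.\qquad\square$$

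### 5.3 Sample Complexity when Cases are Discarded

Griffiths and Bridge bound the sample complexity of $CB2$ by $\epsilon^{-1}\ln(|H_t|/\delta)$ [GB95, Cor 5.26], following [BEHW87]. Their proof uses only the fact that the hypothesis lies in $H_t$ and agrees with the sample. It therefore also covers learners which, like the condensed nearest neighbour rule [Har68], retain only part of the sample. We show that, as a guarantee for all such learners at once, it has the right order.

**Definition 5.2 Consistent filtering.** *A subset $CB$ of a training sample is consistent if $h_{\langle CB,\sigma_{\overline w_t}\rangle}$ classifies the whole sample correctly. Let $m^*(k,\epsilon,\delta)$ be the least $m_0$ such that, for every distribution and every sample size $m\ge m_0$, with probability greater than $1-\delta$ every consistent subset has error less than $\epsilon$.*

The lower bound below uses the coupon-collector method for finding bad consistent hypotheses (see [AO07]). Here the bad hypothesis must also be assembled from cases in the sample itself.

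**Theorem 5.7** *For all sufficiently large $k$, all $0<\epsilon\le k^{-2}$ and all $0<\delta\le\frac12$,*
$$m^*(k,\epsilon,\delta)=\Theta\left(\frac{\varphi^k\log k+\log(1/\delta)}\epsilon\right),$$
*with absolute constants.*

**Proof: a) Upper bound.** The probability that some member of $H_t$ with error at least $\epsilon$ agrees with $m$ examples is at most $|H_t|e^{-\epsilon m}$. Apply Theorem 5.6.

**b) The confidence term.** Give mass $\epsilon$ to a negative instance and the remaining mass to a positive one. With probability $(1-\epsilon)^m$ only the positive instance is drawn, and the error is then $\epsilon$. Hence $m^*=\Omega(\epsilon^{-1}\log(1/\delta))$.

**c) The main term.** Put $z=|\mathcal Z|$, and give each probe $X(Z,j)$ mass $\eta=2\epsilon/z$. The probes are distinct and number fewer than $kz$, so their total mass is at most $2k\epsilon\le\frac12$.

Spread the remaining mass uniformly over $\emptyset$ and the sets $S(Z,j)$. None of these is a probe, since a probe has at most one element in $\{1,2,3\}$ and $S(Z,j)$ has at least two. Each receives mass at least $1/(2kz)$. Draw
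$$m=\left\lfloor\frac{\ln k}{2\eta}\right\rfloor=\left\lfloor\frac{z\ln k}{4\epsilon}\right\rfloor$$
examples. Since $\epsilon\le k^{-2}$, the probability that $\emptyset$ or some $S(Z,j)$ is not drawn is at most
$$kz\,e^{-m/(2kz)}\le k2^ke^{1-(k\ln k)/8}=o(1).$$

A given probe is missed with probability $(1-\eta)^m\ge e^{-3\eta m/2}\ge k^{-3/4}$. The events that two distinct probes are missed are negatively correlated, because $1-2\eta\le(1-\eta)^2$. For fixed $Z$, the number of missed probes $X(Z,j)$ thus has mean at least $k^{1/4}/10$ and variance at most its mean. By Chebyshev's inequality it is zero with probability at most $10k^{-1/4}$. By Markov's inequality, with probability $1-o(1)$ at least half of the sets $Z$ have a missed probe.

Suppose that this happens, and that $\emptyset$ and all the $S(Z,j)$ are drawn. Retain the following cases:

- the positive exemplar $\emptyset$;
- for each $Z$ with a missed probe, one exemplar $S(Z,j)$ such that $X(Z,j)$ was missed;
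- for every other $Z$, both $S(Z,1)$ and $S(Z,2)$.

By Proposition 5.3, every probe in the sample is captured. Every $S(Z,i)$ is captured too, since $|S(Z,i)\cap S(Z,j)|\ge2|Z|\ge|Z|+1$. The retained subset is therefore consistent.

By Proposition 5.3 again, at least $z/2$ probes are not captured, so the error is at least $\eta z/2=\epsilon$. For large $k$ this occurs with probability at least $\frac12\ge\delta$. Hence $m^*>m$, and $m=\Omega(\epsilon^{-1}\varphi^k\log k)$ by (7). □

For comparison we record a simple bound for $CB2$ itself. It uses the covering technique of [AA91] and [GB95, §5.4], with a coarser cover. The base $5/4$ is familiar from cover-free families [EFF82].

**Proposition 5.8** *For $k\ge3$, the sample complexity of $CB2$ is $O\big((k^2(5/4)^k+\log(1/\delta))/\epsilon\big)$.*

**Proof:** Select each non-empty $X\subseteq[k]$ independently with probability $\min\{1,4k^24^{-|X|}\}$. The expected number selected is at most $4k^2(5/4)^k$. A set of order $r$ has at least $\binom{2r-1}r\ge4^r/(4r)$ subsets of size $r$, so the probability that none is selected is at most $e^{-k}$. Since $(2/e)^k<\frac12$, some selection of at most $8k^2(5/4)^k$ sets contains an $r(S)$-subset of every non-empty $S$.

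Assign each $S$ to one such subset. This divides the negative instances into classes, within each of which any member captures any other. Add a class for the positive instances, and let $c$ be the total number of classes. The hypothesis of $CB2$ is correct on every class that the sample meets. Error at least $\epsilon$ therefore requires the sample to miss a union of classes of mass at least $\epsilon$, and this has probability at most $2^ce^{-\epsilon m}$. □

## 6 Conclusions

The negative exemplars of $CB2$ act as majority votes, and at most $R_k\sim F_k$ of them can be indispensable together. The same constraint operates when irrelevant bits are counted. Up to a constant factor overall, each irrelevant bit multiplies the VC dimension for $CB1(\sigma_H)$ by 2, and each relevant bit multiplies it by $\varphi$.

These quantities also measure the cost of forgetting. For $\epsilon\le k^{-2}$ and fixed $\delta\le\frac12$, Theorem 5.7 and Proposition 5.8 show that the worst consistent filter needs at least $(4\varphi/5)^{k-o(k)}$ times as many examples as $CB2$, where $4\varphi/5\approx1.29$. This concerns the worst filter, and we make no such claim about any particular condensing heuristic.

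The golden ratio depends on the relevant bits having equal weight. With weights $w_i=2^{-i}$, an exemplar $S$ captures $X$ exactly when $\min S\in X$, so an irredundant family has at most $k$ members. With $w_1=1$ and all other weights $1/r$, where $r=\lfloor k/2\rfloor\ge1$, the exemplars $X\cup\{1\}$ for $r$-sets $X\subseteq\{2,\dots,k\}$ are irredundant, and there are $\Theta(2^k/\sqrt k)$ of them. We have not determined the maximum for a general weight vector, nor the sharp constants in Theorems 4.2 and 5.6.
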